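\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Generalization Bounds for $k$-Dimensional Coding Schemes without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Keywords:} Generalization bound, $k$-dimensional coding schemes, convexity, Markov's inequality, matrix factorization, $k$-means clustering.

\begin{abstract}
Liu, Tao and Xu bounded the generalization error of $k$-dimensional coding schemes in $\R^m$ in terms of $mk\ln(mkn)/n$, where $n$ is the sample size. Their proof, like the shortest proofs of related bounds, rests on a finite cover of the class of implementations. We give a proof that needs no cover. By Markov's inequality, the implementations on which the sample is misleading fill very little volume. By convexity, the implementations close to any given one fill more. Every implementation therefore has a neighbor on which the sample is reliable. This half-page argument gives the Hoeffding type and Bernstein type bounds of Liu, Tao and Xu with smaller constants, as well as their rate $(mk\ln(mkn)/n)^{\lambda_n}$ with $\lambda_n>1/2$. It also replaces their separate covering estimates for particular coding schemes.
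\end{abstract}

\section{Introduction}

A $k$-dimensional coding scheme \citep{MP} consists of a \emph{codebook} $Y\subseteq\R^k$ and a class $\T\subseteq\R^{m\times k}$ of \emph{implementations}. An implementation $T$ approximates a point $x\in\R^m$ by a nearest point of $TY$, at the cost of the \emph{reconstruction error}
\[
f_T(x)=\min_{y\in Y}\|x-Ty\|^2 .
\]
Suitable choices of $Y$ and $\T$ give non-negative matrix factorization (NMF), dictionary learning, sparse coding and $k$-means clustering.

Let $x_1,\ldots,x_n$ be drawn independently from a distribution $\mu$. For a function $g$, write
\[
Pg=\int g\,d\mu,\qquad P_ng=\frac1n\sum_{i=1}^n g(x_i),\qquad \Delta(g)=|Pg-P_ng| .
\]
The \emph{expected} and \emph{empirical reconstruction errors} are $R(T)=Pf_T$ and $R_n(T)=P_nf_T$. A learner picks $T$ after seeing the sample, so one needs to control $|R(T)-R_n(T)|=\Delta(f_T)$ for all $T\in\T$ at once. The subject of this paper is the dimensionality-dependent bound on this quantity due to \citet{LTX}.

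\subsection{Related work}

Two lines of work are relevant.
\begin{itemize}
\item Bounds for coding schemes. \citet{LTX} place a grid on the implementations, estimate the change of the loss column by column, and take a union bound over the grid. The shortest earlier proofs of bounds of this kind that we know are the finite-dimensional remark of \citet{MP} and the argument of \citet{VMB} for dictionary learning. Both import a theorem on covering balls in normed spaces \citep[Proposition~5]{CS}. Covers also underlie the extensions to general penalties by \citet{Grib} and to nonlinear implementations by \citet{LR}.
\item Volume arguments. Shrinking a convex set towards one of its points is the device by which \citet{BK} analyzed universal portfolios. \citet{HAK} used it in online convex optimization. \citet{LYJ} combined it with the Donsker--Varadhan formula to build confidence sequences for generalized linear models, and theirs is the closest argument to ours that we know. Averaging a probability bound over the parameter and applying Markov's inequality is the starting point of PAC-Bayesian theory \citep{McA}. See \citet{Alq} for uniform priors and Lipschitz losses.
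\end{itemize}

We borrow the shrinking and the averaging from the second line of work. The difference-of-squares estimate in (\ref{lip}) appears in \citet{MP}, and approximation from below is familiar from bracketing. Our contribution is to combine these devices into a direct proof of the bounds of \citet{LTX}, using neither a cover nor a change-of-measure inequality.

Section~\ref{motivation} recalls the bound and explains the idea. Section~\ref{results} states the results, and Section~\ref{apps} specializes them. The proofs are in Section~\ref{proofs}, and Section~\ref{concl} concludes.

\section{Motivation}\label{motivation}

Our standing assumptions are those of \citet{LTX}. The distribution $\mu$ is supported in $\{\|x\|\le r\}$. The codebook $Y$ is a nonempty closed subset of the unit ball of $\R^k$. There are $b,c>0$ such that each $T\in\T$ has columns of norm at most $c$ and satisfies $f_T\le b$. All functions of $x$ are considered on the support of $\mu$, and $\delta\in(0,1)$ is fixed.

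The first main result of \citet[Theorem~3]{LTX} is that, with probability at least $1-\delta$,
\begin{equation}\label{target}
\sup_{T\in\T}|R(T)-R_n(T)|\le\frac2n+b\sqrt{\frac{mk\ln A+\ln(2/\delta)}{2n}},
\end{equation}
where
\[
A=4(r+ck)\sqrt m\,ckn .
\]
It is understood that $A\ge1$; see Remark~\ref{tacit}. Their Theorems~4 and~5 are refinements for small losses.

A covering proof of (\ref{target}) selects finitely many implementations in advance, shows that every $T$ is near one of them, bounds their number, and makes the sample reliable on all of them. But the conclusion only needs \emph{some} reliable implementation near each $T$, and this one may depend on the sample. It exists as soon as the unreliable implementations have less volume than a neighborhood of $T$. If that neighborhood is a scaled copy of the whole parameter set, its relative volume is known exactly, and nothing has to be selected or counted.

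\section{Main results}\label{results}

Put $\rho=c\sqrt k$. Fix a real number $N$ and define $u$ as follows:
\begin{equation}\label{Nu}
N\ge\max\{1,\,4n\rho(r+\rho)\},\qquad u=\frac{mk\ln N+\ln(2/\delta)}{n}.
\end{equation}
Since $A\ge\sqrt{mk}\cdot4n\rho(r+\rho)$, the choice $N=A$ is allowed whenever $A\ge1$.

\begin{defn}\label{typical}
A measurable function $g$ with values in $[0,b]$ is \emph{good} for the sample if
\[
\Delta(g)\le b\sqrt{u/2}\qquad\text{and}\qquad \Delta(g)^2\le2u\left(P(g^2)+b\Delta(g)/3\right).
\]
\end{defn}

All the results follow from one lemma.

\begin{lema}\label{key}
With probability at least $1-\delta$, for every $T\in\T$ there is a good function $g$ such that $g\le f_T$ and
\[
|R(T)-R_n(T)|\le 2/n+\Delta(g).
\]
\end{lema}

\begin{thm}[main result one]\label{one}
With probability at least $1-\delta$,
\[
\sup_{T\in\T}|R(T)-R_n(T)|\le\frac2n+b\sqrt{\frac{mk\ln N+\ln(2/\delta)}{2n}}.
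\]
\end{thm}

\begin{remk}
The choice $N=A$ is exactly (\ref{target}). The smallest allowed $N$ is better: it removes $m$ from the logarithm.
\end{remk}

The second condition in Definition~\ref{typical} is there only for the two refinements.

\begin{thm}[main result two]\label{two}
Let $b=1$. With probability at least $1-\delta$, every $T\in\T$ satisfies
\[
|R(T)-R_n(T)|\le\frac2n+\frac83\,u+\sqrt{2R_n(T)\,u}.
\]
\end{thm}

\begin{remk}
For $N=A$ this is Theorem~4 of \citet{LTX}, with $8/3$ in place of $5$.
\end{remk}

Their third bound is phrased through an exponent. For $\beta,V>0$ and $0<t<1$, let
\begin{equation}\label{gamma}
\gamma(t)=2-\frac{\ln(8\beta V/3)}{\ln t},\qquad\text{so that}\qquad t^{\gamma(t)}=\frac{3t^2}{8\beta V}.
\end{equation}

\begin{thm}[main result three]\label{three}
Let $b=1$. With probability at least $1-\delta$, for every $T\in\T$ and every $V>0$ with $P(f_T^2)\le V$ and $|R(T)-R_n(T)|\le V$,
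\[
|R(T)-R_n(T)|\le\frac2n+w,\qquad\text{where } w=\sqrt{8Vu/3}.
\]
If $u<\beta<3/(8V)$, then $w=(u/\beta)^{\lambda_n}$ with
\[
\lambda_n=\frac1{\gamma(w)}=\frac12+\frac{\ln(8\beta V/3)}{2\ln(u/\beta)}>\frac12 .
\]
\end{thm}

The value $V=1$ is always allowed. For $N=A$ and fixed $V$ and $\beta$, we obtain the rate $\mathcal O((mk\ln(mkn)/n)^{\lambda_n})$ announced by \citet{LTX}, with $\lambda_n>1/2$ and $\lambda_n\to1/2$. Note that the excess of $\lambda_n$ over $1/2$ amounts to the constant factor $\sqrt{8\beta V/3}$.

Theorem~5 of \citet{LTX} evaluates $\gamma$ at the unknown deviation rather than at $w$. Outside a few small cases, that form follows as well, even without the term $2/n$.

\begin{prop}\label{implicit}
Let $b=1$, $mk\ge3$ and $N=A\ge\sqrt{mk}$. With probability at least $1-\delta$, for all $T$ and $V$ as in Theorem~\ref{three} and all $\beta>0$, the deviation $D=|R(T)-R_n(T)|$ satisfies
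\[
D\le(u/\beta)^{1/\gamma(D)}
\]
whenever the exponent is defined and positive.
\end{prop}

For $mk\le2$ or $A<\sqrt{mk}$, we claim the third bound only in the form of Theorem~\ref{three}.

\begin{remk}\label{tacit}
The conditions $A\ge1$ and $P(f_T^2)\le V$ are not displayed in the main theorems of \citet{LTX}. They are used in the grid count and in Lemma~6 of that paper, respectively, and neither can simply be dropped. Let $Y=\{0\}$ and $r=b=1$, and let $\mu$ give mass $1/2$ each to the origin and to a unit vector. Then $D$ is the error in the frequency of heads in $n$ fair coin tosses, which is of order $n^{-1/2}$ by the central limit theorem. If $c$ is so small that $A^{mk}=\delta/2$, then (\ref{target}) would assert $D\le2/n$. If $c=1$, $\beta=2$ and $V=n^{-1/4}$, then $D\le V$ with probability tending to one, and $\gamma(D)\to3/2$ in probability. Without the second moment condition, their Theorem~5 would then assert $D\le n^{-2/3+o(1)}$.
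\end{remk}

\section{Applications}\label{apps}

The proof of Lemma~\ref{key} works unchanged for any compact $Y$ and any compact convex set $K\supseteq\T$ of positive volume, provided that $N\ge\max\{1,nL\}$, where
\[
L=2\,\sup\|(S-S')y\|\cdot\sup\|x-Sy\| .
\]
The suprema run over $S,S'\in K$, $y\in Y$ and $x$ in the support of $\mu$. If $\rho$ is any bound on $\|Sy\|$, then $L\le4\rho(r+\rho)$. We take $r=1$ below. Theorems~\ref{one} and~\ref{two} hold on the same event, so the smaller of the two bounds may always be used.

\subsection{Non-negative matrix factorization}
Here $x$, $y$ and $T$ are non-negative, and $T$ has unit columns. An optimal $Ty$ is the projection of $x$ onto a convex cone, so $\|y\|\le\|Ty\|\le1$ \citep[cf.][]{MP}. We may therefore cut $Y$ down to the non-negative part of the unit ball, and $b=1$. Let $K$ consist of the non-negative matrices with columns of norm at most one. Non-negative vectors satisfy $\|p-q\|^2\le\|p\|^2+\|q\|^2$, so $L\le2\sqrt{2k}\sqrt{1+k}\le2k(1+k)$. This gives Theorem~6 of \citet{LTX} without the factor $\sqrt m$ in the logarithm.

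\subsection{Dictionary learning}
This is the setting of Section~\ref{results}. We have $L\le4c\sqrt k(1+c\sqrt k)$, in place of $4(1+ck)\sqrt m\,ck$ in their Theorem~7. One can take $b=1$ when $0\in Y$.

\subsection{Sparse coding}
Let $Y=\{y:\|y\|_p\le s\}$ with $1\le p\le\infty$, and let the columns have norm at most one. Then $b=1$, and H\"older's inequality gives $\rho=sk^{1-1/p}$. Hence $L\le4sk^{1-1/p}(1+sk^{1-1/p})$, which is the constant in their Theorem~9 divided by $\sqrt m$.

\subsection{Vector quantization and $k$-means clustering}
Here $Y$ is the standard basis of $\R^k$ and the centers lie in the unit ball. Thus $\rho=1$ and $L\le8$, in place of $8\sqrt m$ in their Theorem~10.

\section{Proofs}\label{proofs}

\subsection{Concentration inequalities}
We quote two classical inequalities for a single measurable function $g$ with values in $[0,b]$ \citep{Hoef,BLM}. For $t>0$,
\begin{align*}
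\Pr\{\Delta(g)>t\}&\le2\exp\left(-2nt^2/b^2\right)&&\text{(Hoeffding)},\\
\Pr\{\Delta(g)>t\}&\le2\exp\left(-\frac{nt^2}{2(P(g^2)+bt/3)}\right)&&\text{(Bernstein)}.
\end{align*}
Each condition in Definition~\ref{typical} says that $\Delta(g)\le t$, for the non-random $t$ at which the corresponding right-hand side equals $2e^{-nu}$. The inequality with the smaller of these two values of $t$ gives
\begin{equation}\label{single}
\Pr\{g\text{ is not good}\}\le2e^{-nu}=\delta N^{-mk}.
\end{equation}

\subsection{Proof of Lemma \ref{key}}
\emph{Proof.}
Let $K\supseteq\T$ be the convex set of all $m\times k$ matrices with columns of norm at most $c$, and normalize volume so that $\vol(K)=1$. For $S\in K$ and $y\in Y$ we have $\|Sy\|\le c\|y\|_1\le\rho$. Let $g_S$ be the function $f_S-1/n$ clipped to $[0,b]$, and let
\[
B=\{S\in K: g_S\text{ is not good}\}.
\]
Since $g_S(x)$ is continuous in $(S,x)$, Fubini's theorem applies, and (\ref{single}) gives $\mathbb E\vol(B)\le\delta N^{-mk}$. By Markov's inequality, with probability at least $1-\delta$,
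\[
\vol(B)<N^{-mk}.
\]

Fix such a sample and any $T\in\T$. The set $T+(K-T)/N$ lies in $K$ by convexity, and its volume is $N^{-mk}$. It therefore contains a point $S=T+(U-T)/N$, with $U\in K$, for which $g_S$ is good. For $\|x\|\le r$ and $y\in Y$,
\begin{equation}\label{lip}
\begin{split}
\left|\|x-Sy\|^2-\|x-Ty\|^2\right|&=\frac1N\left|\langle(T-U)y,\,2x-Sy-Ty\rangle\right|\\
&\le\frac{2\rho\cdot2(r+\rho)}{N}\le\frac1n .
\end{split}
\end{equation}
Minimizing over $y$ gives $|f_S-f_T|\le1/n$, that is, $f_T-2/n\le f_S-1/n\le f_T$. As $f_T$ takes values in $[0,b]$, clipping preserves these inequalities, so $0\le f_T-g_S\le2/n$. Both $P(f_T-g_S)$ and $P_n(f_T-g_S)$ then lie in $[0,2/n]$, whence $\Delta(f_T)\le2/n+\Delta(g_S)$. \eop

\medskip
In the next three proofs we work on the event of Lemma~\ref{key}, take the function $g$ that it provides for $T$, and write $d=\Delta(g)$.

\subsection{Proof of Theorem \ref{one}}
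\emph{Proof.} Since $g$ is good, $\Delta(f_T)\le2/n+d\le2/n+b\sqrt{u/2}$. \eop

\subsection{Proof of Theorem \ref{two}}
\emph{Proof.} From $0\le g\le f_T\le1$ we get $P(g^2)\le Pg\le P_ng+d\le R_n(T)+d$. Since $g$ is good, $d^2\le2uR_n(T)+\frac83ud$. Solving this quadratic inequality gives $d\le\frac83u+\sqrt{2uR_n(T)}$. \eop

\subsection{Proof of Theorem \ref{three}}
\emph{Proof.} Since $g$ is good and $P(g^2)\le P(f_T^2)\le V$, we have $d^2/(V+d/3)\le2u$. The left side increases with $d$, so the inequality also holds for $z=\min\{d,V\}$. Hence $z^2\le2u(V+V/3)=w^2$, and
\[
\Delta(f_T)\le\min\{2/n+d,\,V\}\le2/n+z\le2/n+w .
\]
The two expressions for $\lambda_n=\ln w/\ln(u/\beta)$ follow from (\ref{gamma}) and from $w^2=(8\beta V/3)(u/\beta)$, in which both factors are less than one. \eop

\subsection{Proof of Proposition \ref{implicit}}
\emph{Proof.} Apply Theorem~\ref{three} with $A/\sqrt{mk}$ in place of $N$, as (\ref{Nu}) allows. This replaces $u$ by $u'=u-mk\ln(mk)/(2n)\le u-3/(2n)$. Since $D\le V$,
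\[
D^2\le\max\{D-2/n,0\}^2+\frac{4D}n\le\frac{8Vu'}3+\frac{4V}n\le\frac{8Vu}3 .
\]
By (\ref{gamma}), this says that $D^{\gamma(D)}\le u/\beta$. Raise both sides to the power $1/\gamma(D)$. \eop

\section{Conclusion}\label{concl}
The dimensionality-dependent bounds for $k$-dimensional coding schemes do not require covering numbers. Our proof keeps two ingredients of the earlier ones, namely concentration for a single function and a difference of squares. The construction of a cover, the estimate of its size and the union bound are replaced by Markov's inequality and the identity $\vol(K/N)=N^{-mk}\vol(K)$. One lemma then serves all three bounds and all four families of coding schemes.

\end{document}
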